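\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\LEAN}{\textsc{Lean}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\title{Federated Convex Optimization with $\tilde O(\sqrt d)$ Exchanges\\ and $\tilde O(d^2)$ Bits per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

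\begin{abstract}
Communication is the main cost in federated optimization. Distributed proximal-point methods need few rounds when the clients are similar, but their guarantees degrade polynomially as similarity or conditioning worsens. Cutting-plane methods assume neither. In dimension $d$ they send $\tilde O(d^2)$ bits per client, spread over $\tilde O(d)$ sequential exchanges. We show that the number of exchanges can be reduced quadratically at no cost in bits. Our deterministic method, \LEAN, minimizes an average of $n$ arbitrary bounded convex functions using $\tilde O(\sqrt d)$ exchanges and $\tilde O(d^2)$ bits per client on average. Both bounds are linear in $\log(1/\varepsilon)$. With at most $s$ clients per round it takes $\tilde O((\sqrt n+n/s)\sqrt d)$ rounds. For two parties it takes $O(\sqrt d\log(d/\varepsilon))$ rounds and $O(d^2\log(d/\varepsilon))$ bits, with no further logarithmic factors. The method follows the central path of an entropic smoothing and tracks each client's Hessian by coarsely quantized rank-one corrections. The thin-shell theorem for log-concave measures bounds the number of corrections.
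\end{abstract}

\section{Introduction}

In federated optimization, a server minimizes the average of functions held by $n$ clients. Setting up a connection is expensive, so an algorithm is judged first by how often the server must talk to the clients. The amount of data sent matters too: with unlimited messages, every client could upload its whole function in one round.

The \textsc{Dane} family of methods~\cite{dane,kovalev,sdane} saves rounds by exploiting similarity. For $\mu$-strongly convex clients with second-order dissimilarity $\delta$, the method \textsc{Acc-S-Dane} of Jiang, Rodomanov and Stich~\cite{sdane} needs $\tilde O(\sqrt{\delta/\mu})$ rounds. This matches the lower bound of Arjevani and Shamir~\cite{as} for span-type methods in sufficiently high dimension. However, $\delta/\mu$ can be arbitrarily large, and it may be infinite when the clients are nonsmooth.

The classical alternative is the cutting-plane protocol of Tsitsiklis and Luo~\cite{tl}. It needs no similarity, smoothness or strong convexity, and it exchanges $\tilde O(d)$ vectors with each client. Each query depends on the previous answer, so these vectors take $\tilde O(d)$ rounds. For few clients, an interior-point method with one universal barrier per client~\cite{nn} is less sequential: it takes $\tilde O(\sqrt{nd})$ Newton steps. But each step ships a $d\times d$ Hessian from every client, which costs $d^{5/2}$ numbers already for $n=2$. We know of no published method for general convex functions that combines the round count of the second approach with the communication volume of the first.

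\paragraph{Contributions.}
We give such a method, \LEAN{} (Lazy Entropic Approximate Newton).
\begin{itemize}
\item For every $n$ and $d$, it contacts each client $\tilde O(\sqrt d)$ times and exchanges $\tilde O(d^2)$ bits with it, on average over the clients (Theorem~\ref{thm:main}). The local functions need only be convex and bounded.
\item For a constant number of clients and messages of at most $B$ bits, it takes $O((\sqrt d+d^2/B)\log(d/\varepsilon))$ rounds (Corollary~\ref{cor:full}). Bandwidth therefore gives a linear speedup all the way down to $\sqrt d$ rounds.
\item With at most $s\le\sqrt n$ clients per round, it takes $\tilde O(n\sqrt d/s)$ rounds, compared with $\tilde O(nd/s)$ for cutting planes (Corollary~\ref{cor:partial}).
\item The analysis counts every transmitted bit. It allows inexact local solutions, with a relative accuracy that does not depend on $\varepsilon$.
\end{itemize}
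Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llccc@{}}
\toprule
Algorithm & Assumption & Rounds & Contacts & Numbers sent\\
\midrule
\textsc{Acc-S-Dane}~\cite{sdane}, $s=n$ & $\delta,\mu$ & $\sqrt{\delta/\mu}$ & $n\sqrt{\delta/\mu}$ & $nd\sqrt{\delta/\mu}$\\
\textsc{AccSVRS}~\cite{svrs}, $s=1$ & $\delta,\mu$ & $T$ & $T$ & $dT$\\
Cutting planes~\cite{tl} & convex & $nd/s$ & $nd$ & $nd^2$\\
Full-Hessian path following~\cite{nn}, $s=n$ & convex & $\sqrt{nd}$ & $n^{3/2}\sqrt d$ & $n^{3/2}d^{5/2}$\\
\midrule
\LEAN{} (this work) & convex & $(\sqrt n+n/s)\sqrt d$ & $n\sqrt d$ & $nd^2$\\
\bottomrule
\end{tabular}
\caption{Worst-case communication, up to logarithmic factors, with at most $s$ clients per round. Here $T=n+n^{3/4}\sqrt{\delta/\mu}$. The third and fourth rows are the direct $n$-client implementations of the cited methods.}
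\label{tab}
\end{table}

\paragraph{Related Work.}
Client sampling and participation caps under similarity are studied in~\cite{svrs,wang}. The bit complexity of distributed optimization is studied in~\cite{tl,vww,ak,ghadiri}. Interior-point methods have been used to save communication for linear programs and flows~\cite{ghadiri,flow}, and to save subgradient calls for sums of nonsmooth functions~\cite{dong}. Low-rank Hessian learning appears in \textsc{FedNL}~\cite{fednl} and in greedy quasi-Newton methods~\cite{greedy}, under regularity assumptions on the objective.

We build on three earlier ideas. Our smoothing is a functional form of the entropic barrier of Bubeck and Eldan~\cite{be}, whose central path corresponds to simulated annealing~\cite{kv,ah}. Following a central path with stale data and a soft-max potential comes from~\cite{ls,cls,lsz}. Finally, Vladu~\cite{vladu}, extending~\cite{dh}, maintains a preconditioner with $\tilde O(\sqrt d)$ sequential rank-one updates per interior-point step when the barrier is strongly self-concordant. Laddha, Lee and Vempala~\cite{llv} had related this property of the entropic barrier to the KLS constant.

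Our contribution is to turn these tools into a protocol for arbitrary convex clients that keeps exchanges and bits small at once. We measure changes of the Hessian in a nuclear-norm metric. With this choice the thin-shell theorem~\cite{kl} suffices, and each correction needs only $O(1)$ bits per coordinate.

\section{Problem Setup and Background}

We consider
\[
f^\star=\inf_{x\in X}\Bigl\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Bigr\},
\]
where $X\subset\R^d$ is a compact convex set with nonempty interior. Client $i$ knows the convex function $f_i\colon X\to\R$, and $\sup_Xf_i-\inf_Xf_i\le\Delta$. Everyone knows $X$, $n$, $\Delta$ and the target accuracy $\varepsilon\in(0,\Delta]$. The server must output $x\in X$ with $f(x)-f^\star\le\varepsilon$.

A \emph{contact}, or exchange, is one binary message from the server to a client followed by one reply. In a \emph{round}, the server contacts up to $s$ clients of its choice in parallel. Clients keep their state between contacts. Local computation is unrestricted, as in~\cite{tl,as}.

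\textbf{Main objective:} few rounds and contacts. \textbf{Secondary objective:} few bits, counting both directions.

\textbf{Notation:} The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices, and $\norm\cdot_*$ is the nuclear norm. For positive definite $A,B$, we write $\norm v_A=\lin{v,Av}^{1/2}$, and $A\approx_\tau B$ means $e^{-\tau}B\preceq A\preceq e^\tau B$. Logarithms are natural, $a_+=\max\{a,0\}$, and $O(\cdot)$ hides absolute constants only. We fix
\begin{equation}\label{eq:par}
\tau=10^{-2},\qquad \alpha=\frac{10^{-4}}{\log(3n)},\qquad \cL=\log\frac{3nd\Delta}{\varepsilon}.
\end{equation}

\subsection{Entropic Smoothing on a Single Machine}

For a tilt $\theta\in\R^d$ and an inverse temperature $\beta\ge0$, consider the log-concave probability density on $X$
\begin{equation}\label{eq:gibbs}
p(x')\ \propto\ \exp\bigl(\lin{\theta,x'}-\beta f_i(x')\bigr).
\end{equation}
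Its mean lies in $\inte X$. Conversely, each $x\in\inte X$ is the mean for exactly one tilt $\theta_i(x,\beta)$. This tilt minimizes the strictly convex, coercive function $\theta\mapsto\log\int_Xe^{\lin{\theta,x'-x}-\beta f_i(x')}dx'$. It is smooth in $(x,\beta)$ by the implicit function theorem. Let $H_i(x,\beta)$ be the inverse of the covariance matrix of the corresponding density.

For $\beta>0$ we use the coordinates
\[
z=(x,t)\in\cZ:=\inte X\times\R,\qquad t=50\sqrt d\,\log\beta .
\]
The symbols $\beta,\beta',\beta_i$ always correspond to $t,t',t_i$ in this way. Define
\[
G_i(z)=\frac{\theta_i(x,\beta)}{\beta},\qquad
|h|_{i,z}=\beta\norm h_{H_i(z)^{-1}},\qquad
D_M(z,z')=\norm{x-x'}_M+|t-t'| .
\]
One can think of $G_i$ and $H_i/\beta$ as the gradient and Hessian of a smoothed version of $f_i$. They exist whether or not $f_i$ is differentiable.

\subsection{Distributed Drift Correction}

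As in \textsc{Dane}, we seek linear corrections that sum to zero and make the local solutions agree. Here a local solution is the mean of~\eqref{eq:gibbs}. Agreement up to a constant in each local norm is enough to certify accuracy.

\begin{lemma}\label{lem:cert}
Let $z=(x,t)\in\cZ$ and $|y_i-G_i(z)|_{i,z}\le\frac1{10}$. Then
\[
f_i(x')\ge f_i(x)+\lin{y_i,x'-x}-3d/\beta\qquad\text{for all }x'\in X.
\]
If this holds for every $i$ and $\sum_iy_i=0$, then $f(x)-f^\star\le3d/\beta$.
\end{lemma}

All messages use one quantizer. For $v\in\R^m$ and $\gamma>0$, the vector $\cQ_\gamma(v)$ is obtained by rounding each coordinate to the nearest multiple of $2\gamma/\sqrt m$. A multiplier $k$ is sent in $|k|+2$ bits, as a sign and a terminated unary number. The code is self-delimiting, and
\begin{equation}\label{eq:quant}
\norm{\cQ_\gamma(v)-v}\le\gamma,\qquad \text{length}\le m\Bigl(\frac52+\frac{\norm v}{2\gamma}\Bigr).
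\end{equation}

\section{Lazy Entropic Approximate Newton}

In \LEAN{} (Algorithm~\ref{alg:main}), the server holds a point $z=(x,t)$ and corrections $y_i$ that sum to zero. With client $i$ it shares an \emph{anchor} $z_i=(x_i,t_i)$ and estimates $g_i$ of $G_i(z_i)$ and $M_i$ of $H_i(z_i)$.

In each iteration the server takes a short Newton step from these possibly stale estimates and raises $\beta$. The counter $b_i$ bounds the excess residual of client $i$, and clients with large counters receive most of the step. The number $\ell_i$ is the distance travelled in client $i$'s metric since it was last contacted. The server contacts the client only when $\ell_i$ reaches $\alpha$.

\begin{algorithm}[ht]
\caption{\LEAN}\label{alg:main}
\begin{algorithmic}[1]
\State Let $x$ be the centroid of $X$, and let $\beta=\alpha/(2\Delta)$.
\State For all $i$: $z_i=z$, \ $g_i=y_i=0$, \ $b_i=\ell_i=0$, \ $M_i=\Cov(\mathrm{Unif}(X))^{-1}$.
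\While{$\beta<3d/\varepsilon$}
\State $w_i=e^{b_i/\alpha}$ and $\kappa_i=\alpha w_i/\norm w$ for all $i$.
\State $h_i=\kappa_i(y_i-g_i)/\norm{y_i-g_i}_{M_i^{-1}}$ for all $i$, with $h_i=0$ if $y_i=g_i$.
\State $u=(\sum_iM_i)^{-1}\sum_ih_i$.
\State $y_i\gets y_i+(M_iu-h_i)/\beta$ for all $i$.
\State $x\gets x+u$, \ $t\gets t+\alpha/\sqrt n$, \ $\beta\gets\exp(t/(50\sqrt d))$.
\State $\omega_i=\norm u_{M_i}+\alpha/\sqrt n$, \ $b_i\gets(b_i-0.8\kappa_i)_++0.1\omega_i$, \ $\ell_i\gets\ell_i+\omega_i$ for all $i$.
\For{each client $i$ with $\ell_i\ge\alpha$}
\State Run $\textsc{Refresh}(i)$ and set $\ell_i\gets0$.
\EndFor
\EndWhile
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

When contacted (Algorithm~\ref{alg:ref}), the client moves its anchor close to $z$. At the new anchor it computes any $\hat G$ and $\hat H$ that satisfy the accuracy condition
\begin{equation}\label{eq:acc}
|\hat G-G_i(z_i)|_{i,z_i}\le\alpha/4,\qquad \hat H\approx_{\alpha/\sqrt d}H_i(z_i).
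\end{equation}
It then repairs $M_i$ only in the directions where $M_i$ has become inaccurate. The repair loop needs no input from the server, so the whole reply is a single message.

\begin{algorithm}[ht]
\caption{$\textsc{Refresh}(i)$. Both sides perform every update marked $\gets$.}\label{alg:ref}
\begin{algorithmic}[1]
\State The server sends $q=\cQ_{\alpha/4}(M_i^{1/2}(x-x_i))$ and $q'=\cQ_{\alpha/4}(t-t_i)$.
\State $x_i\gets x_i+M_i^{-1/2}q$, \ $t_i\gets t_i+q'$.
\State The client computes $\hat G,\hat H$ satisfying~\eqref{eq:acc}.
\While{$M_i^{-1/2}\hat HM_i^{-1/2}$ has a unit eigenvector $v$ with eigenvalue $e^\lambda$, $|\lambda|>\tau/2$}
\State The client sends a continuation bit, $\operatorname{sign}\lambda$, and $\hat v=\cQ_{1/10}(v)$.
\State $M_i\gets M_i^{1/2}(I+a\hat v\hat v^\top)M_i^{1/2}$, where $a=e^{(\operatorname{sign}\lambda)\tau/2}-1$.
\EndWhile
\State The client sends a stop bit and $q''=\cQ_{\alpha/2}(\beta_iM_i^{-1/2}(\hat G-g_i))$.
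\State $g_i\gets g_i+M_i^{1/2}q''/\beta_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $n,d\ge1$ and $0<\varepsilon\le\Delta$. Let each $f_i\colon X\to\R$ be convex with $\sup f_i-\inf f_i\le\Delta$. For any local solutions satisfying~\eqref{eq:acc}, Algorithm~\ref{alg:main} is well defined and returns $x\in X$ with $f(x)-f^\star\le\varepsilon$. It uses
\begin{align*}
K&=O\bigl(\sqrt{nd}\,\log(3n)\,\cL\bigr)&&\text{server iterations,}\\
P&=O\bigl(n\sqrt d\,\log(3n)\,\cL\bigr)&&\text{contacts in total,}\\
\mathsf C&=O\bigl(n\,(d^2+d^{3/2}\log(3n))\,\cL\bigr)&&\text{bits in total.}
\end{align*}
In particular, $\mathsf C=O(nd^2\cL)$ whenever $\log n=O(\sqrt d)$.
\end{theorem}

The bit count is a product of three factors. An average client travels a distance $O(\sqrt d\,\cL)$ in its own metric. By the thin-shell theorem, a unit of travel changes its Hessian by $O(\sqrt d)$ in relative nuclear norm, where the elementary bound gives only $O(d)$. A rank-one correction costs $O(d)$ bits and removes a constant amount of this error.

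\paragraph{Full Client Participation.}
For $s=n$, each iteration needs at most one round. A long message can also be split over several rounds.

\begin{corollary}\label{cor:full}
Let $s=n=O(1)$. Then \LEAN{} uses $O(\sqrt d\,\cL)$ rounds and $O(d^2\cL)$ bits. If every message is limited to $B\ge1$ bits, the number of rounds is
\[
O\Bigl(\Bigl(\sqrt d+\frac{d^2}{B}\Bigr)\log\frac{3d\Delta}{\varepsilon}\Bigr).
\]
\end{corollary}

This covers the two-party problem of~\cite{tl}, since one party can act as the server. For $\Delta=1$, the center-of-gravity protocol of~\cite{tl} uses $O(d\log(d/\varepsilon))$ rounds and $O(d^2\log^2(d/\varepsilon))$ bits. Corollary~\ref{cor:full} improves both bounds.

\begin{remark}
In the setting of~\cite{sdane}, suppose that each $f_i$ is $L$-smooth and that a minimizer lies within distance $\rho$ of $x^0$. Take $X$ to be that ball and $\Delta\ge2\rho\max_i\norm{\nabla f_i(x^0)}+L\rho^2/2$. Then $L$ enters our bounds only through $\cL$, while $\delta$ and $\mu$ do not enter at all. Up to logarithms, our round bound is smaller than that of \textsc{Acc-S-Dane} when $\delta/\mu>nd$. Our bound on the total volume is smaller when $\delta/\mu>d^2$. This does not contradict~\cite{as}, whose lower bound requires sufficiently large $d$.
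\end{remark}

\paragraph{Partial Client Participation.}
An average iteration contacts only $O(\sqrt n)$ clients, so the same method works with small cohorts.

\begin{corollary}\label{cor:partial}
For every $s\in\{1,\dots,n\}$, \LEAN{} can be run with at most $s$ clients per round in
\[
O\Bigl(\Bigl(\sqrt n+\frac ns\Bigr)\sqrt d\,\log(3n)\,\cL\Bigr)
\]
rounds, with the same numbers of contacts and bits as in Theorem~\ref{thm:main}.
\end{corollary}

The sampling result of~\cite{sdane} assumes bounded gradient variance and has a term polynomial in $1/\varepsilon$. Corollary~\ref{cor:partial} has neither. In return, our server chooses whom to contact and our clients keep state, whereas~\cite{sdane} allows uniformly sampled stateless clients.

\section{Conclusion}

The communication budget of a cutting-plane method can be spent in quadratically fewer exchanges, for arbitrary convex clients.

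Three limitations remain. First, our round bound stops improving once the cohort size exceeds $\sqrt n$. In particular, for $s=n>d$, cutting planes need fewer rounds. Second, condition~\eqref{eq:acc} requires estimating the first two moments of log-concave densities. Sampling algorithms are the natural local solvers, but we do not analyze their cost, and our constants are not meant for practice. Third, we prove no lower bounds. Our exponents match two oracle benchmarks: $\Omega(d\log(1/\varepsilon))$ subgradients in total~\cite{ny}, and $\tilde\Omega(\sqrt d)$ rounds of polynomially many parallel queries~\cite{bjlls}. Those results do not by themselves apply to general protocols.

\appendix

\section{Technical Preliminaries}

\subsection{Basic Facts}

A random vector is \emph{isotropic} if it has mean zero and identity covariance. Marginals of log-concave vectors are log-concave. We use the following three results.

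\begin{itemize}
\item[(F1)] Let $V\colon\R^d\to\R\cup\{+\infty\}$ be convex, and let $Y$ have density proportional to $e^{-V}$. Then $\E V(Y)\le\inf V+d$ and $\Var V(Y)\le d$. See~\cite{fmw}.
\item[(F2)] A log-concave random variable of variance one has Poincar\'e constant at most $12$~\cite{bobkov}. Hence $\Var(\lin{v,Z}^2)\le48<7^2$ for every isotropic log-concave $Z$ and unit vector $v$.
\item[(F3)] (Thin-shell theorem~\cite{kl}.) There is an absolute constant $c_0$ such that $\Var(\norm Z^2)\le c_0k$ for every isotropic log-concave $Z$ in $\R^k$. Hence $\Var(\norm{\Pi Z}^2)\le c_0\operatorname{rank}\Pi$ for every orthogonal projection $\Pi$.
\end{itemize}

Only the bit count uses (F3). The earlier bound of~\cite{klartag} gives (F3) for $k\le d$ with $c_0=O(\log(2d))$. Using it instead multiplies the term $nd^2\cL$ by $\sqrt{\log(2d)}$.

\subsection{Useful Lemmas}

For positive definite $A,B$, define
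\[
\dist(A,B)=\sum_{j=1}^d\bigl|\log\lambda_j(A^{-1}B)\bigr|.
\]
This is symmetric and invariant under simultaneous congruence. Also, $A\approx_\gamma B$ implies $\dist(A,B)\le\gamma d$. The next lemma is standard, and we include a short proof.

\begin{lemma}\label{lem:dist}
The function $\dist$ satisfies the triangle inequality. For a smooth positive definite curve $A(\xi)$,
\[
\dist(A(0),A(1))\le\int_0^1\norm{A^{-1/2}\dot AA^{-1/2}}_*\,d\xi .
\]
\end{lemma}
\begin{proof}
For $0\le k\le d$ and $U\in\R^{d\times k}$ of rank $k$, let $\varphi_U(A)=2\log\det(U^\top AU)-\log\det A$. An empty determinant equals one. By interlacing, the maximum of $\det(U^\top BU)/\det(U^\top AU)$ for fixed $k$ is the product of the $k$ largest eigenvalues of $A^{-1}B$. Therefore
\[
\dist(A,B)=\max_{k,U}\,[\varphi_U(B)-\varphi_U(A)],
\]
which gives the triangle inequality. Next, let $\Pi$ be the orthogonal projection onto the range of $A^{1/2}U$. Then
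\[
\tfrac d{d\xi}\varphi_U(A)=\tr\bigl((2\Pi-I)A^{-1/2}\dot AA^{-1/2}\bigr)\le\norm{A^{-1/2}\dot AA^{-1/2}}_* .
\]
Integrate and maximize over $k$ and $U$.
\end{proof}

\begin{lemma}\label{lem:corr}
Each rank-one correction in Algorithm~\ref{alg:ref} keeps $M_i$ positive definite, costs at most $10d$ bits, and decreases $\dist(M_i,\hat H)$ by at least $\tau/3$.
\end{lemma}
\begin{proof}
By~\eqref{eq:quant}, the cost is at most $7.5d+2\le10d$. Put
\[
A=M_i^{-1/2}\hat HM_i^{-1/2},\qquad A_0=I+avv^\top,\qquad A_1=I+a\hat v\hat v^\top .
\]
The distance is $\dist(I,A)$ before the correction and $\dist(A_1,A)$ after it. Since $v$ is an eigenvector of $A$ and $|\lambda|>\tau/2$, we have $\dist(A_0,A)=\dist(I,A)-\tau/2$.

Now $|a|\le0.51\tau$ and $\norm{\hat v}\le1.1$. Hence every matrix on the segment from $A_0$ to $A_1$ is $\succeq0.99I$, and
\[
\norm{A_1-A_0}_*\le|a|\,\norm{\hat v-v}\,(\norm{\hat v}+\norm v)\le0.21|a| .
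\]
Lemma~\ref{lem:dist} gives $\dist(A_0,A_1)\le0.11\tau$. The claim follows from the triangle inequality.
\end{proof}

\section{Proofs for Entropic Smoothing}

In this section we fix one client and drop its index from $\theta_i$, $G_i$, $H_i$ and $|\cdot|_{i,z}$.

\subsection{Local Stability}

\begin{lemma}\label{lem:der}
Let $(x(\xi),\beta(\xi))$ be a smooth curve in $\inte X\times[0,\infty)$. At a fixed $\xi$, let $Y$ have the density~\eqref{eq:gibbs} with $\theta=\theta(x,\beta)$. For any $c\in\R$, put
\[
\sigma^2=\Var\bigl(\dot\beta f_i(Y)-c\lin{\theta,Y}\bigr),\qquad \nu=\norm{\dot x}_H+\sigma,\qquad J=H^{-1/2}\dot HH^{-1/2}.
\]
Then
\[
\norm{\dot\theta-c\theta-H\dot x}_{H^{-1}}\le\sigma,\qquad \norm J\le7\nu,\qquad\norm J_*\le\sqrt{2c_0d}\,\nu .
\]
If $\beta>0$ and $c=\dot\beta/\beta$, then $\dot\theta-c\theta=\beta\dot G$ and $\sigma\le|\dot t|/50$.
\end{lemma}
\begin{proof}
The vector $Z=H^{1/2}(Y-x)$ is isotropic and log-concave. Let $W=\dot\beta f_i(Y)-c\lin{\theta,Y}$. Write $W-\E W=\lin{a,Z}+W^\perp$, where $a=\E[WZ]$. Then $W^\perp$ is centered and uncorrelated with $Z$, and $\norm a^2+\E(W^\perp)^2=\sigma^2$.

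The derivative of the log-density along the curve, evaluated at $Y$, is
\[
S=\lin{H^{-1/2}(\dot\theta-c\theta)-a,\,Z}-W^\perp .
\]
Since $X$ and $f_i$ are bounded, we may differentiate under the integral sign. Differentiating the mean gives
\[
H^{1/2}\dot x=\E[SZ]=H^{-1/2}(\dot\theta-c\theta)-a .
\]
This proves the first inequality. It also shows that $\E S^2=\norm{\dot x}_H^2+\E(W^\perp)^2\le\nu^2$.

Differentiating the covariance $H^{-1}$ gives $J=-\E[SZZ^\top]$. For a unit vector $v$, the Cauchy--Schwarz inequality and (F2) give
\[
|\lin{v,Jv}|=|\Cov(S,\lin{v,Z}^2)|\le7\nu .
\]
For an orthogonal projection $\Pi$ of rank $k$, (F3) gives in the same way
\[
|\tr(\Pi J)|=|\Cov(S,\norm{\Pi Z}^2)|\le\nu\sqrt{c_0k}.
\]
Apply this to the positive eigenspace of $J$ and to its complement, and use $\sqrt k+\sqrt{d-k}\le\sqrt{2d}$.

Finally, let $c=\dot\beta/\beta$. Then $\dot\theta-c\theta=\beta\dot G$ because $G=\theta/\beta$. Also $W=cV(Y)$ with $V=\beta f_i-\lin{\theta,\cdot}$, so (F1) gives $\sigma\le|c|\sqrt d=|\dot t|/50$.
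\end{proof}

\begin{lemma}\label{lem:stab}
Let $\bar z\in\cZ$ and $M\approx_\tau H(\bar z)$. Let $\mathcal B=\{z\in\R^{d+1}:D_M(z,\bar z)\le10^{-3}\}$. Then $\mathcal B\subset\cZ$. For all $z,z'\in\mathcal B$ and $h\in\R^d$, with $D=D_M(z,z')$:
\begin{enumerate}
\item[(a)] $H(z)\approx_{2\tau}M$, and $|h|_{z'}$ and $\beta\norm h_{M^{-1}}$ are within a factor $1.011$ of each other;
\item[(b)] $\norm{\beta(G(z')-G(z))-M(x'-x)}_{M^{-1}}\le0.03D$;
\item[(c)] $|h|_{z'}\le(1+4D)|h|_z$;
\item[(d)] $\dist(H(z),H(z'))\le1.5\sqrt{c_0d}\,D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:der} with $c=\dot\beta/\beta$ to straight segments in the coordinates $(x,t)$, parametrized by $[0,1]$.

Follow a segment from $\bar z$ to a point of $\mathcal B$, for as long as it stays in $\cZ$ and $H\approx_\tau H(\bar z)$. On this part $H\approx_{2\tau}M$. Hence $\nu\le10^{-3}e^\tau$ and $\norm J\le0.71\tau$, and integration gives the stronger bound $H\approx_{0.71\tau}H(\bar z)$. The first inequality of Lemma~\ref{lem:der} shows that $\dot G$ is bounded there. So $\theta=\beta G$ has a finite limit at the end of this part, and the corresponding mean lies in $\inte X$. By continuity, this part is the whole segment. This proves $\mathcal B\subset\cZ$ and the first claim of (a).

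On $\mathcal B$, the value of $\log\beta$ varies by at most $4\cdot10^{-5}$. The second claim of (a) follows, since $\exp(\tau+4\cdot10^{-5})\le1.011$.

Now take the segment from $z$ to $z'$. It lies in the convex set $\mathcal B$, and $\nu\le e^\tau D$ along it. By Lemma~\ref{lem:der},
\[
\beta(G(z')-G(z))=\int_0^1\frac{\beta}{\beta(\xi)}\bigl(H(\xi)(x'-x)+\zeta(\xi)\bigr)\,d\xi,
\qquad \norm{\zeta(\xi)}_{H(\xi)^{-1}}\le\frac{|t'-t|}{50}.
\]
Here $(\beta/\beta(\xi))H(\xi)\approx_{0.0201}M$. So the left side of (b) is at most
\[
(e^{0.0201}-1)\norm{x'-x}_M+\tfrac{1.011}{50}|t'-t|\le0.03D .
\]
For (c), the quantity $\log|h|$ changes by at most $(3.5e^\tau+\frac1{50})D\le3.6D$ along the segment, and $D\le2\cdot10^{-3}$. Part (d) follows from Lemma~\ref{lem:dist} and $\sqrt2\,e^\tau\le1.5$.
\end{proof}

\subsection{Accuracy Certificate (Proof of Lemma~\ref{lem:cert})}

\begin{proof}
Let $\theta=\theta(x,\beta)$ and $h=\beta y_i-\theta$, so that $\norm h_{H(z)^{-1}}\le1/10$. For $\xi\in[0,1]$, let $V_\xi=\beta f_i-\lin{\theta+\xi h,\cdot}$ on $X$. Let $Y_\xi$ have density proportional to $e^{-V_\xi}$, and put $\psi(\xi)=\Var\lin{h,Y_\xi}$.

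We have $\psi(0)\le1/100$. The derivative $\dot\psi$ is the third central moment of $\lin{h,Y_\xi}$, so $|\dot\psi|\le7\psi^{3/2}$ by Cauchy--Schwarz and (F2). For $h\ne0$ this gives $\psi(\xi)^{-1/2}\ge10-3.5$. Thus $\psi\le1$ in all cases, and
\[
\lin{h,\E Y_1-x}=\int_0^1\psi(\xi)\,d\xi\le1 .
\]
By Jensen's inequality and (F1),
\[
V_0(x)\le\E V_0(Y_0)\le\inf V_0+d\le\E V_0(Y_1)+d .
\]
Subtract $\lin{h,x}$ and apply (F1) to $V_1$. For every $x'\in X$ we get
\[
V_1(x)\le\E V_1(Y_1)+\lin{h,\E Y_1-x}+d\le V_1(x')+2d+1 .
\]
Since $V_1=\beta(f_i-\lin{y_i,\cdot})$, this is the first claim. Averaging over $i$ gives the second.
\end{proof}

\section{Proofs for \LEAN{} (Algorithm~\ref{alg:main})}

\subsection{One-Step Recurrence}

\begin{lemma}\label{lem:count}
In every iteration, $\sum_iy_i=0$, \ $\norm\omega\le2\alpha$, and $0\le b_i\le1.5\cdot10^{-4}$ for all $i$.
\end{lemma}
\begin{proof}
The choice of $u$ gives $\sum_i(M_iu-h_i)=0$, so $\sum_iy_i=0$ is preserved. Since $\norm{h_i}_{M_i^{-1}}\le\kappa_i$ and $\norm\kappa=\alpha$,
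\[
\sum_i\norm u_{M_i}^2=\sum_i\lin{h_i,u}\le\alpha\Bigl(\sum_i\norm u_{M_i}^2\Bigr)^{1/2}.
\]
Hence $\norm\omega\le2\alpha$.

Let $\Psi=\sum_iw_i$, $k_i=\kappa_i/\alpha\in[0,1]$ and $o_i=\omega_i/\alpha\in[0,2]$. On these intervals, $e^{-0.8k}\le1-k/2$ and $e^{0.1o}\le1+o/8$. So the next weights satisfy
\[
w_i^+=\max\{w_ie^{-0.8k_i},1\}\,e^{0.1o_i}\le w_i\bigl(1-\tfrac12k_i+\tfrac18o_i\bigr)+\tfrac54 .
\]
We have $\sum_iw_ik_i=\norm w$, \ $\sum_iw_io_i\le2\norm w$, and $\norm w\ge\Psi/\sqrt n$. Therefore
\[
\Psi^+\le\Bigl(1-\frac1{4\sqrt n}\Bigr)\Psi+\frac{5n}4 .
\]
Initially $\Psi=n$, so $\Psi\le5n^{3/2}\le(3n)^{3/2}$ throughout. Thus $b_i\le\frac32\alpha\log(3n)=1.5\cdot10^{-4}$.
\end{proof}

\begin{lemma}\label{lem:inv}
After initialization and after every iteration, $z$ and all anchors lie in $\cZ$, and for each $i$:
\begin{enumerate}
\item[(I1)] $M_i\approx_\tau H_i(z_i)$ and $\beta_i\norm{g_i-G_i(z_i)}_{M_i^{-1}}\le\alpha$;
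\item[(I2)] $\ell_i<\alpha$ and $D_{M_i}(z,z_i)\le\alpha+\ell_i$;
\item[(I3)] $|y_i-G_i(z)|_{i,z}\le42\alpha+b_i$.
\end{enumerate}
Moreover, each call of $\textsc{Refresh}(i)$ moves the anchor by at most $5\alpha$ in the metric $D_{M_i}$ in force at the start of the call. Apart from its rank-one corrections, the call costs at most $32d$ bits.
\end{lemma}

\begin{proof}
\emph{Initialization.} Keep $x$ at the centroid and increase $\beta$ linearly from $0$ to $\alpha/(2\Delta)$. At $\beta=0$ we have $\theta_i=0$ and $H_i=M_i$. Apply Lemma~\ref{lem:der} with $c=0$, for which $\sigma\le\alpha/2$. It gives $H_i\approx_{3.5\alpha}M_i$ along the curve, and hence $\norm{\theta_i}_{M_i^{-1}}\le0.6\alpha$ at its end. Since $g_i=y_i=0$ and $z_i=z$, (I1)--(I3) hold.

\emph{Server step.} Assume the invariants, and mark the values after the server step by $+$. By (I2) and Lemma~\ref{lem:count},
\begin{equation}\label{eq:close}
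D_{M_i}(z,z_i)\le2\alpha,\qquad D_{M_i}(z^+,z)=\omega_i\le2\alpha .
\end{equation}
So $z$ and $z^+$ lie in the ball $\mathcal B$ of Lemma~\ref{lem:stab} with $\bar z=z_i$ and $M=M_i$. In particular $z^+\in\cZ$.

Write $|\cdot|=|\cdot|_{i,z}$. Let $r=y_i-G_i(z)$ be the true residual and $\tilde r=y_i-g_i$ its estimate. By (I1), \eqref{eq:close} and Lemma~\ref{lem:stab}(a,b),
\[
|r-\tilde r|\le1.011\,(\alpha+1.03\cdot2\alpha)\le4\alpha .
\]
We claim that
\begin{equation}\label{eq:dec}
|r-h_i/\beta|\le42\alpha+(b_i-0.8\kappa_i)_+ .
\end{equation}
If $|r|<40\alpha$, this follows from $|h_i/\beta|\le1.011\alpha$.

Suppose instead that $|r|\ge40\alpha$. Then $|\tilde r|\ge36\alpha$ and $h_i/\beta=c\tilde r$, where $c|\tilde r|$ is within a factor $1.011$ of $\kappa_i$. Hence $c\le1$ and $c\ge\kappa_i/(1.011(|r|+4\alpha))$. Using $r-c\tilde r=(1-c)r+c(r-\tilde r)$, we obtain
\[
|r-c\tilde r|\le|r|-c\,(|r|-4\alpha)\le|r|-\frac{36}{44}\cdot\frac{\kappa_i}{1.011}\le|r|-0.8\kappa_i .
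\]
Together with (I3), this proves~\eqref{eq:dec}.

By Lemma~\ref{lem:stab}(a,b), we can write $G_i(z^+)=G_i(z)+M_iu/\beta+\zeta$ with $|\zeta|\le0.04\omega_i$. The new residual is therefore $r^+=r-h_i/\beta-\zeta$, and
\[
|r^+|\le42\alpha+(b_i-0.8\kappa_i)_++0.04\omega_i\le0.005 .
\]
The last inequality uses Lemma~\ref{lem:count} and $\alpha\le10^{-4}$. By Lemma~\ref{lem:stab}(c), passing to the norm at $z^+$ adds at most $4\omega_i\cdot0.005=0.02\omega_i$. Thus $|r^+|_{i,z^+}\le42\alpha+b_i^+$. This is (I3), and $\textsc{Refresh}$ does not affect it.

If client $i$ is not contacted, then (I1) is unchanged and (I2) follows from the triangle inequality.

\emph{Refresh.} Suppose client $i$ is contacted, and mark the new shared values by a prime. By~\eqref{eq:close}, $D_{M_i}(z^+,z_i)\le4\alpha$. So by~\eqref{eq:quant}, the server's message has at most $10.5(d+1)$ bits, and
\[
D_{M_i}(z_i',z^+)\le\alpha/2,\qquad D_{M_i}(z_i',z_i)\le5\alpha .
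\]
In particular $z_i'\in\mathcal B\subset\cZ$ and $H_i(z_i')\approx_{2\tau}M_i$.

The correction loop terminates by Lemma~\ref{lem:corr}, and at that point $M_i'\approx_{\tau/2}\hat H$. With~\eqref{eq:acc}, this gives $M_i'\approx_\tau H_i(z_i')$. Hence $M_i'\approx_{3\tau}M_i$ and $D_{M_i'}(z^+,z_i')\le\alpha$, which is (I2). Next,
\[
\beta_i'\norm{g_i'-G_i(z_i')}_{(M_i')^{-1}}\le\alpha/2+e^{\tau/2}\alpha/4\le\alpha ,
\]
which completes (I1).

It remains to bound the length of $q''$. By~\eqref{eq:acc}, the old (I1) and Lemma~\ref{lem:stab}(a,b), the vector being quantized has norm at most
\[
e^{\tau/2}\,|\hat G-g_i|_{i,z_i'}\le e^{\tau/2}\bigl(\alpha/4+1.011(\alpha+1.03\cdot5\alpha)\bigr)\le7\alpha .
\]
It therefore costs at most $9.5d$ bits. Including the stop bit, the total is at most $20d+11.5\le32d$.
\end{proof}

\subsection{Total Communication (Proof of Theorem~\ref{thm:main})}

\begin{proof}
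\emph{Accuracy.} By Lemmas~\ref{lem:count} and~\ref{lem:inv}, the algorithm is well defined. At termination, $\sum_iy_i=0$ and $|y_i-G_i(z)|_{i,z}\le0.005$ for every $i$. Lemma~\ref{lem:cert} gives $f(x)-f^\star\le3d/\beta\le\varepsilon$.

\emph{Iterations.} Each iteration increases $\log\beta$ by $\alpha/(50\sqrt{nd})$. Hence
\[
K=\Bigl\lceil\frac{50\sqrt{nd}}{\alpha}\log\frac{6d\Delta}{\alpha\varepsilon}\Bigr\rceil=O\bigl(\alpha^{-1}\sqrt{nd}\,\cL\bigr).
\]

\emph{Contacts.} An iteration increases $\sum_i\ell_i$ by $\sum_i\omega_i\le2\alpha\sqrt n$. A contact decreases this nonnegative sum by at least $\alpha$. Thus
\begin{equation}\label{eq:P}
P\le2\sqrt n\,K=O\bigl(\alpha^{-1}n\sqrt d\,\cL\bigr).
\end{equation}

\emph{Bits.} Let $N$ be the total number of rank-one corrections. Consider the nonnegative potential
\[
\Phi=\sum_i\dist\bigl(M_i,H_i(z_i)\bigr).
\]
Initially $\Phi\le\tau nd$ by (I1), and $\Phi$ changes only during contacts. A contact affects it in three ways.
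\begin{itemize}
\item Moving the anchor adds at most $7.5\,\alpha\sqrt{c_0d}$, by Lemmas~\ref{lem:inv} and~\ref{lem:stab}(d).
\item Replacing $H_i(z_i)$ by $\hat H$ before the loop, and switching back after it, adds at most $2\alpha\sqrt d$, by~\eqref{eq:acc}.
\item Each correction subtracts at least $\tau/3$, by Lemma~\ref{lem:corr}.
\end{itemize}
Summing over all contacts and using~\eqref{eq:P},
\[
N\le3nd+\frac3\tau\bigl(7.5\sqrt{c_0}+2\bigr)\,\alpha\sqrt d\,P=O(nd\,\cL).
\]
By Lemmas~\ref{lem:corr} and~\ref{lem:inv}, $\mathsf C\le10dN+32dP$. Since $\alpha^{-1}=10^4\log(3n)$, all the stated bounds follow.
\end{proof}

\subsection{Full and Partial Client Participation (Proofs of Corollaries~\ref{cor:full} and~\ref{cor:partial})}

\begin{proof}
The contacts within one iteration do not depend on each other. An iteration with $P_k$ contacts therefore takes $\lceil P_k/s\rceil$ rounds, and the whole run takes at most $K+P/s$ rounds. This proves Corollary~\ref{cor:partial} and the first part of Corollary~\ref{cor:full}.

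Now let $s=n$ and limit each message to $B$ bits. All messages are self-delimiting, so they can be cut into consecutive pieces. An iteration that transmits $m$ bits in total then takes at most $2+m/\lfloor B\rfloor$ rounds. The whole run takes $O(K+\mathsf C/B)$ rounds, which for $n=O(1)$ is the stated bound.
\end{proof}

\end{document}
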